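# A DIRECT PROOF OF RHEINBOLDT'S ATTRACTION THEOREM FOR NEWTON'S METHOD IN $R^n$

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

Newton's method for a system of equations

$$Fx=0,\qquad F\colon D\subset R^n\to R^n, \tag{1.1}$$

can be relied on only when it is started near a solution $x^*$. In a continuation process, where every step supplies a new starting point, it matters how near. Suppose that $F'$ has the Lipschitz constant $\gamma$ and that $F'(x^*)$ is nonsingular, with $\beta=\|F'(x^*)^{-1}\|$. W. C. Rheinboldt ([8], Theorem 3.1) proved that the method converges to $x^*$ from every point of a closed ball about $x^*$ which lies in $D$ and whose radius $r$ satisfies

$$\beta\gamma r<\tfrac23 . \tag{1.2}$$

A smaller radius had been found by L. B. Rall [7]; see also den Heijer [2]. The constant in (1.2) is best possible, and it is also due to Traub and Woźniakowski [9]. The result has since been extended to more general continuity conditions ([10], [1]), and a version for minimization problems is given in [4] and [6]. The proofs known to us, of which those in [8], [4] and [6] are the shortest, share one plan. A perturbation argument shows that $F'(x)^{-1}$ exists and bounds its norm, a second argument bounds the Taylor remainder, and the two bounds are multiplied.

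Here we prove the full theorem, with Rheinboldt's error estimate, from one inequality for the linear equation that defines a Newton step. The same inequality shows that the step exists and that it reduces the error. No perturbation lemma or bound for $F'(x)^{-1}$ is needed, and the only analytic tool is the fundamental theorem of calculus. The classical proof is already short, so the saving lies in the ingredients more than in the number of lines. The inequality is also stronger than the classical estimate. Under the same hypotheses it shows that the Newton corrections decrease in norm throughout the ball, where [8] bounds the ratio of consecutive corrections by $2$.

Section 2 fixes the notation and explains the change of plan. Section 3 contains the proof and its consequences. Section 4 gives an extremal example and treats the second attraction theorem of [8] in the same way.

## 2. Description of the approach

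Let $R^n$ carry any norm, and let matrices carry the induced norm. We assume that $F$ is continuously differentiable and that

$$\|F'(y)-F'(x)\|\leqslant\gamma\|y-x\|,\qquad \forall x,y\in D. \tag{2.1}$$

Newton's method is the process $x^{j+1}=Gx^j$, where $Gx$ is determined, for nonsingular $F'(x)$, by

$$F'(x)(x-Gx)=Fx. \tag{2.2}$$

The closed ball $B_r=\bar B(x^*,r)$ is an *attraction ball* of a process if, for every $x^0\in B_r$, all iterates are defined and converge to $x^*$.

Three matrices will be involved: $F'(x^*)$, $F'(x)$, and the mean $M$ of $F'$ over the segment from $x^*$ to $x$. The mean is a standard device (see, e.g., [5]). In terms of it, the usual proof estimates separately the two matrix factors in

$$Gx-x^*=F'(x)^{-1}\,[F'(x)-M]\,(x-x^*).$$

In particular, the bound for $F'(x)-M$ used below already occurs in [4], Theorem 1.2.5, and [6], Theorem 3.1.

Our starting point is that $M$ satisfies this bound with respect to *both* ends of the segment. The equation (2.2) can be rearranged so that $F'(x^*)$, applied to the new error, is expressed by these two differences alone. The only inverse to be estimated is then the one given in the hypothesis.

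## 3. Estimation of the Newton step

THEOREM 3.1. *Suppose that $F\colon D\subset R^n\to R^n$ is continuously differentiable and satisfies* (2.1), *that $Fx^*=0$, and that $F'(x^*)$ is nonsingular, with $\beta=\|F'(x^*)^{-1}\|$. If $B_r\subset D$ and $\beta\gamma r<2/3$, then $B_r$ is an attraction ball of Newton's method. More precisely, for each $x\in B_r$ the matrix $F'(x)$ is nonsingular and*

$$\|Gx-x^*\|\leqslant\frac{\theta}{1-2\theta}\,\|x-x^*\|,\qquad \theta=\tfrac12\beta\gamma\|x-x^*\|<\tfrac13 . \tag{3.1}$$

*Proof.* Fix $x\in B_r$ and put $M=\int_0^1F'\big(x^*+t(x-x^*)\big)\,dt$, so that $Fx=M(x-x^*)$. Since $t$ and $1-t$ both have mean $\frac12$, it follows from (2.1) that $M$ lies within $\frac12\gamma\|x-x^*\|=\theta/\beta$ of both $F'(x^*)$ and $F'(x)$.

Let $u,v$ be any vectors with $F'(x)(u-v)=Mu$. This equation can be rewritten as

$$F'(x^*)v=[F'(x^*)-M]\,v+[F'(x)-M]\,(u-v),$$

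and therefore

$$\|v\|\leqslant\theta\big(\|v\|+\|u-v\|\big)\leqslant 2\theta\|v\|+\theta\|u\|. \tag{3.2}$$

For $u=0$ this says that $F'(x)v=0$ forces $v=0$, so $F'(x)$ is nonsingular. By (2.2) we may now take $u=x-x^*$ and $v=Gx-x^*$, which gives (3.1). As $\theta\leqslant\frac12\beta\gamma r<\frac13$, the factor in (3.1) is bounded on $B_r$ by a constant less than $1$. Hence the iterates remain in $B_r$ and converge to $x^*$. ∎

The bound (3.1) is exactly the quadratic estimate (3.17) of [8]. Absorbing a multiple of $\|v\|$ into the left side is the familiar step by which the perturbation lemma is itself proved in finite dimensions. Here it is applied once, to the Newton equation, and yields both assertions of the theorem.

The first inequality in (3.2) contains more than we have used. It relates the new error to the computable correction $Gx-x$, and this leads to the following *a posteriori* estimates.

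COROLLARY 3.2. *Under the hypotheses of Theorem* 3.1, *and with $\theta$ as in* (3.1), *every $x\in B_r$ satisfies*

$$\|Gx-x^*\|\leqslant\frac{\theta}{1-\theta}\,\|Gx-x\|\leqslant\tfrac12\|Gx-x\| \tag{3.3}$$

*and*

$$\|G^2x-Gx\|\leqslant\frac{\theta}{1-2\theta}\,\|Gx-x\|. \tag{3.4}$$

*Proof.* With $u=x-x^*$ and $v=Gx-x^*$, the first inequality in (3.2) gives (3.3). Since $Gx$ is no farther from $x^*$ than $x$ is, (3.1) applied at $Gx$ shows that $\|G^2x-x^*\|\leqslant\frac{\theta}{1-2\theta}\|Gx-x^*\|$. Thus

$$\|G^2x-Gx\|\leqslant\|G^2x-x^*\|+\|Gx-x^*\|\leqslant\frac{1-\theta}{1-2\theta}\,\|Gx-x^*\|,$$

and (3.4) follows from (3.3). ∎

In particular,

$$q(x)=\frac{\|G^2x-Gx\|}{\|Gx-x\|}<1,\qquad \forall x\in B_r,\quad x\neq x^*. \tag{3.5}$$

In [8] the bound $q(x)<2$ is derived for the full ball, and $q(x)\leqslant1$ is secured by reducing $\beta\gamma r$ to $1-1/\sqrt5$. By (3.5), no reduction is needed for this purpose. A continuation process that rejects a predicted point only when the Newton corrections grow will therefore never reject a point of $B_r$.

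Error bounds in terms of the last correction are classical under the hypotheses of the Kantorovich theorem (see, e.g., [3], [11]). We have not found (3.3) or (3.4) stated for the ball (1.2).

## 4. Some examples

To see that the constants cannot be improved, we use the known scalar example

$$Fx=x-\tfrac12x|x|,\qquad x^*=0,\qquad \beta=\gamma=1, \tag{4.1}$$

which appears, up to a factor, as Example 2.1 in [6]. For $|x|<1$ we have

$$Gx=-\frac{\theta}{1-2\theta}\,x,\qquad\theta=\tfrac12|x|.$$

Hence, for $|x|<2/3$, equality holds in (3.1) and in the first inequality of (3.3). From $x^0=2/3$ the iterates alternate between $2/3$ and $-2/3$, so equality cannot be allowed in (1.2). Letting $x$ increase to $2/3$ shows that the constants $\frac12$ in (3.3) and $1$ in (3.5) are also best possible.

The method of proof applies as well to the process

$$A(x^j)x^{j+1}=c \tag{4.2}$$

for a quasi-linear equation $A(x)x=c$. This is the subject of the second attraction theorem in [8].

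THEOREM 4.1. *Let $A\colon D\subset R^n\to L(R^n)$ have the Lipschitz constant $\lambda$. Suppose that $A(x^*)x^*=c$ and that $A(x^*)$ is nonsingular, with $\eta=\|A(x^*)^{-1}\|$. If $B_r\subset D$ and*

$$\lambda\eta\,(r+\|x^*\|)<1, \tag{4.3}$$

*then $B_r$ is an attraction ball of* (4.2).

*Proof.* Fix $x\in B_r$. If $A(x)(u+v)=A(x^*)u$, then $A(x^*)v=[A(x^*)-A(x)](u+v)$, and so

$$\|v\|\leqslant\lambda\eta r\,\|v\|+\lambda\eta\,\|x-x^*\|\,\|u\|.$$

The choice $u=0$ shows that $A(x)$ is nonsingular. The choice $u=x^*$, $v=A(x)^{-1}c-x^*$ then gives

$$\|A(x)^{-1}c-x^*\|\leqslant\frac{\lambda\eta\|x^*\|}{1-\lambda\eta r}\,\|x-x^*\|,$$

and the factor on the right is less than $1$ by (4.3). ∎

Since $\|x^*\|\leqslant\eta\|c\|$, condition (4.3) follows from the condition $\lambda\eta r+\lambda\eta^2\|c\|<1$ imposed in [8], Theorem 4.1. That theorem is therefore included.
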